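# Nonparametric Estimation of Additive Models with Infinitely Many Homogeneous Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Härdle, Kim and Tripathi showed that, under a rank condition, a homogeneous component of a two-term additive model has an asymptotically normal estimator with the optimal rate. We allow arbitrarily many further homogeneous components in the same inputs, with degrees known only to lie in a set $\Lambda$. The components are Hölder smooth and summable, and the design density is bounded above and below on a rectangle. For every $\Lambda$ we find the pointwise minimax risk up to constants, provided the design density is known or the dimensions are small relative to the smoothness. In these cases an integral test is necessary and sufficient for the two-term rate to survive. Under the test and the dimension condition, with continuous design density and error variance, a two-step estimator is asymptotically normal at that rate. The test can hold when the rank condition fails. For degrees that grow linearly with gaps bounded below, the minimax exponent is given by an explicit harmonic measure.

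## 1 Introduction

Economic theory often says how a function responds when all its arguments are scaled, and little else. Tripathi and Kim (2003) showed that such homogeneity removes one dimension from a nonparametric regression. Additivity reduces dimension too (Stone, 1985). Härdle, Kim and Tripathi (2001), HKT below, combined the two restrictions in the model $Y=f_1(X)+f_2(Z)+\varepsilon$, with $X\in\mathbb R^d$ and $Z\in\mathbb R^s$. Their main result, Theorem 3, gives an asymptotically normal estimator of a twice differentiable homogeneous $f_1$ at the rate $n^{-2/(d+3)}$. Its bandwidth condition and bias term permit this rate when $s\le4$. It also assumes that a conditional second moment matrix of the powers of the numeraires has a bounded inverse.

Later work improved the variance and enlarged the nuisance part, but kept a separation condition of this kind. Lee, Mammen and Park (2012) analyse smooth backfitting for varying coefficients under an eigenvalue bound. Wahl (2014) obtains the optimal $L^2$ rate with complex nuisance components, assuming a positive angle between the target and nuisance spaces. Klopp and Pensky (2015) and Gregory, Mammen and Wahl (2021) allow many components under sparsity and eigenvalue conditions. In Jirak, Meister and Rohde (2026), the components are separated because they have distinct arguments with a joint density bounded below.

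We study the model
$$Y_i=f_1(X_i)+f_2(Z_i)+\sum_{\lambda\in\Lambda}g_\lambda(X_i)+\varepsilon_i,\qquad i=1,\dots,n.\tag{1.1}$$
As in HKT, $f_1$ is homogeneous of known degree $\alpha$, and $f_2$ is either homogeneous of known degree $\alpha_2$ or unrestricted. Each $g_\lambda$ is homogeneous of degree $\lambda$. The set $\Lambda$ is known, but we do not know which degrees occur or how many. The model of HKT has all $g_\lambda=0$.

For example, $f_1$ may be the constant returns part of a technology, with overhead and congestion represented by terms of degrees $0,2,3,\dots$. By the Müntz theorem, these powers approximate the first power arbitrarily well on any compact interval of positive firm sizes. The angle between target and nuisance is then zero, and the results above do not apply.

We replace the rank condition by a modulus $\Omega$, defined in (2.2), and prove the following under conditions A1–A5 of Section 3.

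* The minimax risk is bounded below by an explicit integral of $\Omega$. The bound is attained up to constants when the design density is known, and also when it is unknown and the dimensions are small relative to the smoothness (Theorem 1).
* When the integral converges, a two-step estimator is asymptotically normal at the two-term rate. This needs a continuous design density and error variance, and in higher dimensions a power bound on $\Omega$ (Theorem 2).
* We evaluate $\Omega$ for three families of sets $\Lambda$ (Theorem 3). In the example, with two inputs and the smoothness and dimensions of Corollary 4, the rate $n^{-2/5}$ survives if firm sizes vary by a factor of 40. It is lost if they vary only by a factor of 39.

Several tools are borrowed. Marginal integration is due to Newey (1994), Tjøstheim and Auestad (1994), and Linton and Nielsen (1995). The link between moduli of continuity and linear estimators is that of Donoho and Liu (1991) and Donoho (1994). Our weights combine two scales in the manner of Smolyak (1963), and the resulting integral is an interpolation norm of the type introduced by Lions and Peetre (1964). Polyanskiy, Suresh and Wu (2017) evaluated a statistical modulus by complex analysis. The role of harmonic measure in analytic continuation is classical; see Trefethen (2020).

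Section 2 describes the estimator, Section 3 gives the general results, and Section 4 applies them to specific sets of degrees. Proofs are in the Appendix.

## 2 Estimation

### 2.1 Numeraire Approach and the Modulus

All inputs are positive. Put $R=X_d$, $U=(X_1,\dots,X_{d-1})/X_d$ and $p=d-1\ge1$. Define $S$, $V$ and $q=s-1\geq 1$ from $Z$ in the same way. If $f_2$ is unrestricted, drop $S$ and put $V=Z$, $q=s$, $\alpha_2=0$.

The vector $\xi=(R,U,S,V)$ ranges over a known compact rectangle $I\times Q\times\mathcal Z$, where $I=[r_0,r_1]$ and $0<r_0<r_1$. If the support is larger, observations outside such a rectangle may be discarded.

Fix an integer $m\ge1$ and let $\phi_\lambda(r)=r^\lambda/\|r^\lambda\|_{C^m(I)}$. The norm is the largest supremum of the derivatives of orders $0,\dots,m$. Model (1.1) becomes $Y=f(\xi)+\varepsilon$, where
$$f(\xi)=R^\alpha\beta_1(U)+S^{\alpha_2}\beta_2(V)+\sum_{\lambda\in\Lambda}\phi_\lambda(R)\,b_\lambda(U).\tag{2.1}$$
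We estimate $\beta_1(u)$ at a fixed interior point $u$ of $Q$. This gives $f_1(x)=x_d^\alpha\beta_1(u)$ along the corresponding ray.

Let $\mathcal C$ be the closed convex hull of $\{0\}\cup\{\pm\phi_\lambda:\lambda\in\Lambda\}$ in $L^2(I)$. For $t>0$ define
$$\Omega(t)=\max\{c\in[0,1]:\operatorname{dist}(c\,r^\alpha,\mathcal C)\le t\}.\tag{2.2}$$
This is the largest multiple of the target power that the other powers can imitate to accuracy $t$. From the definition, $\Omega$ is nondecreasing, $\Omega(t)/t$ is nonincreasing, and $\Omega(1)>0$.

The analogue of the rank condition is that $r^\alpha$ lies outside the closed span of the $\phi_\lambda$. It implies $\Omega(t)\asymp t$ for $t\le1$.

For $w\in L^2(I)$ put
$$\Delta(w)=|1-\langle w,r^\alpha\rangle|+\sup_{\lambda\in\Lambda}|\langle w,\phi_\lambda\rangle|,$$
where an empty supremum is zero. Write $\Omega_j=\Omega(2^{-j})$ and fix $C_0>1$. By Lemma 1 we can choose filters $w_0,w_1,\dots$ such that
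$$\Delta(w_j)+2^{-j}\|w_j\|_2\le C_0\Omega_j.\tag{2.3}$$
They are found by convex minimization and do not depend on the data or on $n$.

### 2.2 Two-Step Procedure

Let $\gamma>0$ be the smoothness of the coefficient functions, and set
$$\theta=\frac{2\gamma}{2\gamma+p},\qquad \nu=\frac{2}{2-\theta},\qquad \bar\rho=\min\Big\{\Big(\frac1m+\frac p\gamma\Big)^{-1},\ \frac\gamma q\Big\}.$$

**First step.** Fix $0<\rho<\bar\rho$, taking $\rho>1/2$ whenever $\bar\rho>1/2$. Use regular grids with mesh of order $n^{-\rho/m}$ for $R$, and of order $n^{-\rho/\gamma}$ for each coordinate of $U$ and $V$.

Let $\mathcal S_1$ consist of the piecewise polynomials in $(R,U)$ of degree less than $m$ in $R$ and total degree less than $\gamma$ in $U$. Let $\mathcal S_2$ consist of $S^{\alpha_2}$ times the piecewise polynomials in $V$ of degree less than $\gamma$. No continuity is imposed. The pilot $\hat f$ is the least squares fit in $\mathcal S=\mathcal S_1+\mathcal S_2$.

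**Second step.** Given a bandwidth $h$, put
$$J=\big\lfloor\log_2\min\{h^{-\gamma-p/2},\,n^\rho\}\big\rfloor.$$
For $0\le j\le J$ define
$$a_j=2^{j\theta}\Omega_j,\qquad A=\Big(\sum_{j=0}^Ja_j^\nu\Big)^{1/\nu},\qquad t_j=(a_j/A)^{\nu/2},\qquad h_j=h\,(2^jt_j)^{2/(2\gamma+p)}.$$

Let $K$ be a bounded kernel on $\mathbb R^p$ with integral one and vanishing moments of orders $1,\dots,\lfloor\gamma\rfloor$. Its support lies in a centred ball whose translate by $u$ is contained in $Q$. Write $K_h(y)=h^{-p}K(y/h)$, and put
$$D_j=K_{h_j}-K_{h_{j+1}}\quad(j<J),\qquad D_J=K_{h_J}.$$

If $\alpha_2=0$, let $\zeta$ be the uniform density on $\mathcal Z$. Otherwise let $\zeta$ be the linear combination of $1$ and $S^{\alpha_2}$ that has integral one over $\mathcal Z$ and is orthogonal to $S^{\alpha_2}$. The estimator is the marginal integral
$$\hat\beta_1(u)=\int W\hat f,\qquad W(r,y,z)=\zeta(z)\sum_{j=0}^Jw_j(r)D_j(y-u),\tag{2.4}$$
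taken with respect to Lebesgue measure.

Thus accurate but noisy filters are applied to wide averages over $U$. Cruder filters suffice for the fine details, because smoothness makes the details of the nuisance small.

## 3 Asymptotic Theory

For a function with values in a Banach space, put $l=\lceil\gamma\rceil-1$. Let $\|\cdot\|_{\mathcal H^\gamma}$ be the maximum of the supremum norms of its derivatives up to order $l$ and the $(\gamma-l)$-Hölder constants of its derivatives of order $l$. We assume:

**A1.** The $(Y_i,\xi_i)$ are i.i.d. and $E(\varepsilon\mid\xi)=0$. The variance $\sigma^2(\xi)=E(\varepsilon^2\mid\xi)$ is bounded away from zero, and $E(|\varepsilon|^{2+\delta}\mid\xi)$ is bounded for some $\delta>0$.

**A2.** The density $\varpi$ of $\xi$ is bounded above and away from zero on $I\times Q\times\mathcal Z$.

**A3.** The functions $\beta_1$, $\beta_2$ and $b=(b_\lambda)_{\lambda\in\Lambda}:Q\to\ell^1(\Lambda)$ have $\mathcal H^\gamma$ norm at most $L$.

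**A4.** $\alpha\notin\Lambda$, and $0\in\Lambda$ if $\alpha_2=0$.

**A5.** $n^{-1/(2\gamma+p)}/\log n\le h=O(n^{-1/(2\gamma+p)})$.

For the condition on $b$, it suffices that $\sum_\lambda\|b_\lambda\|_{\mathcal H^\gamma}\le L$. The second part of A4 records that $f_2$ may contain a constant. Throughout, $c$ and $C$ denote positive constants independent of $n$.

Let $\mathfrak R_n$ be the minimax mean absolute error for $\beta_1(u)$ over the models satisfying A1–A4 with fixed bounds. These bounds are taken to admit some normal error law. Let $\mathfrak R_n(\varpi)$ be the same risk when the design density $\varpi$ is fixed and known. Define
$$\mathcal E_n=n^{-\gamma/(2\gamma+p)}\Big(\int_{n^{-1/2}}^1\Big[\frac{\Omega(t)}{t^\theta}\Big]^\nu\frac{dt}t\Big)^{1/\nu}.$$

**Theorem 1.** *Under A1–A4, the following hold for every $\Lambda\subset\mathbb R$.*

1. *In all dimensions, $\mathfrak R_n(\varpi)\asymp\mathcal E_n$.*
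2. *If $\bar\rho>1/2$, then $\mathfrak R_n\asymp\mathcal E_n$.*
3. *If $\bar\rho\le1/2$, then $c\,\mathcal E_n\le\mathfrak R_n\le C\{\mathcal E_n+\Omega(n^{-\rho})\log n\}$.*

*The upper bounds in 2 and 3 are attained by (2.4) with $h=n^{-1/(2\gamma+p)}$, truncated to $[-L,L]$.*

In cases 1 and 2, the rate $n^{-\gamma/(2\gamma+p)}$ is therefore attainable if and only if
$$\int_0^1\Big[\frac{\Omega(t)}{t^\theta}\Big]^\nu\frac{dt}t<\infty.\tag{3.1}$$
The condition is necessary in every case.

Condition (3.1) is equivalent to $\sum_{j\ge0}a_j^\nu<\infty$. When it holds, $h_j/h$ converges to a limit $\bar h_j>0$ for each $j$. Define
$$\mathbb K(r,y)=\sum_{j\ge0}w_j(r)\{K_{\bar h_j}(y)-K_{\bar h_{j+1}}(y)\}.$$
The proof below shows that this series converges in $L^2(I\times\mathbb R^p)$. Let $\varpi_X$ be the density of $(R,U)$, and let $\bar\sigma^2(r,u)=E(\varepsilon^2\mid R=r,U=u)$.

**Theorem 2.** *Assume A1–A5, with $\varpi$ and $\sigma$ continuous. Suppose that either*

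* *$\rho>1/2$ and (3.1) holds, or*
* *$\rho\le1/2$ and $\Omega(t)=O(t^\kappa)$ for some $\kappa>\theta/(2\rho)$.*

*Then*
$$\sqrt{nh^p}\,\{\hat\beta_1(u)-\beta_1(u)-\mathrm{BIAS}_n\}\ \xrightarrow{d}\ N(0,\Sigma),$$
*where $\mathrm{BIAS}_n=\int Wf-\beta_1(u)=O(h^\gamma)$ and*
$$\Sigma=\int_I\frac{\bar\sigma^2(r,u)}{\varpi_X(r,u)}\int_{\mathbb R^p}\mathbb K^2(r,y)\,dy\,dr\in(0,\infty).$$
*If $\gamma$ is an integer and $\beta_1$ and $b$ are $\gamma$ times continuously differentiable, then $\mathrm{BIAS}_n=o(h^\gamma)$.*

*Write the linear estimator (2.4) as $n^{-1}\sum_i\ell_iY_i$. Then $h^pn^{-1}\sum_i\ell_i^2\{Y_i-\hat f(\xi_i)\}^2$ is consistent for $\Sigma$.*

For $\hat f_1(x)=x_d^\alpha\hat\beta_1(u)$, multiply the bias by $x_d^\alpha$ and the variance by $x_d^{2\alpha}$.

To recover the model of HKT, take $\gamma=2$ and $\Lambda=\emptyset$, or $\Lambda=\{0\}$ if $\alpha_2=0$. Then $\Omega(t)\asymp t$, and one filter can serve for all $j$. With $f_2$ homogeneous and $\rho$ near $\bar\rho$, Theorem 2 gives the rate $n^{-2/(d+3)}$ for all $d\geq2$ and $s\le d+3$. This is the range in Corollary 4 of Wahl (2014) for $L^2$ risk, and we do not claim that it is the largest possible. The new feature of Theorem 2 is that $\Omega(t)/t$ may be unbounded.

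## 4 Application

### 4.1 Setup

We consider three kinds of prior information about the degrees, always with $\alpha\notin\Lambda$.

**(a) Sparse degrees.** $\sum_{\lambda\in\Lambda}(1+|\lambda|)^{-1}<\infty$.

**(b) Linearly growing degrees.** $\Lambda=\{\lambda_1<\lambda_2<\cdots\}$, with gaps bounded away from zero and $\lambda_j/j\to\tau\in(0,\infty)$. Put
$$\omega=\frac2\pi\arcsin\frac{r_1^\tau-r_0^\tau}{r_1^\tau+r_0^\tau}.$$

**(c) An interval of degrees.** $\Lambda=[\lambda_-,\lambda_+]$ with $\lambda_-<\lambda_+$. Define $\chi>0$ by $\cosh\chi=|2\alpha-\lambda_--\lambda_+|/(\lambda_+-\lambda_-)$.

The Müntz theorem away from the origin, due to Clarkson, Erdős and Schwartz, states that powers with distinct real exponents $\lambda_j$ span a dense subspace of $L^2(I)$ if and only if $\sum_{\lambda_j\ne0}|\lambda_j|^{-1}=\infty$. See Borwein and Erdélyi (1995, Section 4.2). The rank condition therefore fails in (b) and (c).

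### 4.2 Results

**Theorem 3.** *As $t\to0$ and $n\to\infty$:*

*In case (a), $\Omega(t)\asymp t$ and $\mathcal E_n\asymp n^{-\theta/2}$.*

*In case (b), $\Omega(t)=t^{\omega+o(1)}$. Hence $\mathcal E_n\asymp n^{-\theta/2}$ if $\omega>\theta$, and $\mathcal E_n=n^{-\omega/2+o(1)}$ if $\omega\le\theta$.*

*In case (c),*
$$\log\Omega(t)\sim-\frac{\chi\log(1/t)}{\log\log(1/t)},\qquad \log\mathcal E_n\sim-\frac{\chi\log n}{2\log\log n}.$$

In (b) the rate depends on the spread of firm sizes. Once the spread exceeds a threshold, the infinitely many nuisance components cost only a constant factor. In (c) no polynomial rate is possible, even though the interval is separated from $\alpha$.

**Corollary 4.** *Assume A1–A4 with $\gamma=2$, $m=3$, $\alpha=1$ and $\Lambda=\{0,2,3,\dots\}$. Let $f_2$ be homogeneous and $d,s\le4$. If*
$$\frac{r_1}{r_0}>\cot^2\frac{\pi(d-1)}{4(d+3)},$$
*then (3.1) holds and $\mathfrak R_n\asymp n^{-2/(d+3)}$. Under the reverse strict inequality, $\mathfrak R_n=n^{-\omega/2+o(1)}$ with $\omega/2<2/(d+3)$.*

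Indeed, here $\bar\rho>1/2$ and $\tau=1$, and the display is a rearrangement of $\omega>\theta$. The thresholds are about $39.9$, $13.9$ and $8.2$ for $d=2,3,4$.

## 5 Conclusion

A homogeneous component can be estimated at the two-term rate without being separated from the other components by a positive angle. With known design, or with unknown design and $\bar\rho>1/2$, the exact requirement is (3.1).

For unknown design with $\bar\rho\le1/2$, our upper and lower bounds need not agree. At $\omega=\theta$ we obtain the exponent but do not decide (3.1). The procedure takes $\alpha$, $\alpha_2$, $\Lambda$ and the smoothness indices as known.

## Appendix

Norms $\|\cdot\|_k$ refer to Lebesgue measure. By A2 they are equivalent to the $L^k(P)$ norms. Sample averages are denoted by $P_n$.

**Lemma 1 (Duality).** $\Omega(t)=\inf_w\{\Delta(w)+t\|w\|_2\}$.

*Proof.* The expression in braces is the maximum of $c-\langle w,cr^\alpha-e-v\rangle$ over $|c|\le1$, $e\in\mathcal C$ and $\|v\|_2\le t$. This set is convex and weakly compact. The function is affine and weakly continuous in each of $w$ and $(c,e,v)$, so the minimax theorem of Sion (1958) lets us interchange infimum and maximum. The infimum over $w$ is $c$ if $cr^\alpha=e+v$, and $-\infty$ otherwise. ∎

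Put $e_n=0$ if $\rho>1/2$, and $e_n=\Omega(n^{-\rho})\log n$ otherwise. The next lemma does not involve the pilot, and also holds with $\rho=\infty$ in the definition of $J$.

**Lemma 2 (The weights).** *Under A3–A5, for large $n$,*
$$\|W\|_2\le CAh^{-p/2},\qquad |\mathrm{BIAS}_n|\le CL(Ah^\gamma+\Omega_J),$$
$$\Omega_J+n^{-\rho}\|W\|_1\le C(a_Jh^\gamma+e_n).$$

*Proof.* We have $\sum_jt_j^2=1$ and $h_J\le1$. Since $2/\nu=2-\theta$, the definitions give
$$h_j^\gamma\Omega_j=Ah^\gamma t_j^2,\qquad 2^{-j}h_j^{\gamma+p/2}=h^{\gamma+p/2}t_j.\tag{A.1}$$
From $1/2\le\Omega_{j+1}/\Omega_j\le1$ we get
$$c_1\le h_{j+1}/h_j\le c_1^2,\qquad c_1=2^{1/(\gamma+p)}>1.\tag{A.2}$$

Suppose $|F_j(y)|\le C\,1\{|y|\le Ch_j\}$ and $v_j\in L^2(I)$. Then $|\langle F_j,F_k\rangle|\le C(h_jh_k)^{p/2}c_1^{-p|j-k|/2}$. Summing the geometric series gives
$$\Big\|\sum_jv_j(r)F_j(y)\Big\|_2^2\le C\sum_jh_j^p\|v_j\|_2^2.\tag{A.3}$$
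By (2.3) and (A.1), $h_j^{-p/2}\|w_j\|_2\le CAh^{-p/2}t_j$. Applying (A.3) with $F_j=h_j^pD_j$ gives the first bound.

The integral $\int\zeta f_2$ is zero if $\alpha_2\ne0$. Otherwise it is a constant of size at most $L$, which we add to $b_0$. Since $\sum_jD_j=K_{h_0}$,
$$\mathrm{BIAS}_n=\Big[\int K_{h_0}\beta_1-\beta_1(u)\Big]+\sum_{j=0}^J\Big[(\langle w_j,r^\alpha\rangle-1)\int D_j\beta_1+\sum_\lambda\langle w_j,\phi_\lambda\rangle\int D_jb_\lambda\Big],\tag{A.4}$$
with all kernels centred at $u$.

By Taylor's formula and (A.2), $|\int D_j\beta_1|+\|\int D_jb\|_{\ell^1}$ is at most $CLh_j^\gamma$ for $j<J$, and at most $CL$ for $j=J$. The first bracket is at most $CLh_0^\gamma\le CLh_0^\gamma\Omega_0$ in absolute value. The second bound now follows from (2.3) and (A.1).

Finally, $\|W\|_1\le C\sum_j2^j\Omega_j\le C(J+1)2^J\Omega_J$. If $\rho>1/2$, then $2^{-J}\asymp h^{\gamma+p/2}$. Hence $\Omega_J\le Ca_Jh^\gamma$ and $n^{-\rho}(J+1)2^J\to0$.

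If $\rho\le1/2$, then $n^{-\rho}2^J\Omega_J\le\Omega(n^{-\rho})$, because $2^{-J}\ge n^{-\rho}$. Also $\Omega_J$ is at most $Ca_Jh^\gamma$ or $2\Omega(n^{-\rho})$, according to which term attains the minimum defining $J$. ∎

The next lemma is a uniform stability bound of the kind studied by Huang (2003). Put $k_n=\dim\mathcal S$. Since $\rho<\bar\rho$, we have $k_n\le Cn^{1-3c_2}$ for some $c_2>0$.

**Lemma 3 (Decomposition of the error).** *Under A1–A3 there is an event $\mathcal G$, determined by the regressors and of probability at least $1-Ce^{-n^c}$, on which the following hold.*

1. *$|P_ne^2-Ee^2|\le n^{-c_2}Ee^2$ for all $e\in\mathcal S$.*
2. *The least squares fit $\bar f$ to the noiseless values $f(\xi_i)$ satisfies $\|\bar f-f\|_\infty\le Cn^{-\rho}$.*
3. *Define $\ell\in\mathcal S$ by $P_n(\ell e)=\int We$ for all $e\in\mathcal S$. Then*
$$\hat\beta_1(u)-\beta_1(u)=\mathrm{BIAS}_n+P_n(\ell\varepsilon)+O(n^{-\rho}\|W\|_1),$$
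*with $P_n\ell^2\le C\|W\|_2^2$ and $\|\ell\|_\infty^2\le Ck_nP_n\ell^2$.*

*Proof.* For $e\in\mathcal S$, put $e^{(1)}=\int e\zeta\,dz$ and $e^{(2)}=e-e^{(1)}$. Then $e^{(j)}\in\mathcal S_j$ and $\|e^{(j)}\|_k\le C\|e\|_k$ for $k=1,2,\infty$. Equivalence of polynomial norms on each cell gives $\|e\|_\infty\le C\sqrt{k_n}\|e\|_2$.

Let $\Pi$ and $\Pi_j$ be the $L^2(P)$ projections on $\mathcal S$ and $\mathcal S_j$. Each $\Pi_j$ acts cell by cell, so it is uniformly bounded on $L^\infty$. If $e=\Pi v$, the normal equations give
$$e^{(1)}=\Pi_1\{v-E(e^{(2)}\mid X)\}.$$
By A2, $|E(e^{(2)}\mid X)|\le C\|e^{(2)}\|_2\le C\|v\|_\infty$. The same argument applies with the two blocks exchanged. Hence $\Pi$ is uniformly bounded on $L^\infty$.

Define $B:\mathcal S\to\mathcal S$ by $E[(Be)e']=P_n(ee')$. We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). For independent centred symmetric $k\times k$ matrices $M_i$ with $\|M_i\|\le D$, and $v_*=\|\sum EM_i^2\|$, it gives
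$$P\Big(\Big\|\sum M_i\Big\|\ge x\Big)\le2k\exp\{-x^2/(2v_*+2Dx/3)\}.$$
For $n(B-\mathrm{Id})$, written in an $L^2(P)$-orthonormal basis, $D\le Ck_n$ and $v_*\le Cnk_n$.

Let $\mathcal G$ be the event that $\|B-\mathrm{Id}\|\le n^{-c_2}$ and that each cell of either grid contains at most twice its expected number of observations. Each cell has probability at least $c/k_n$. The inequality above and Chernoff's bound give the stated probability, and claim 1 holds on $\mathcal G$.

On $\mathcal G$, the cell counts give $P_n|e|\le CE|e|$ for $e\in\mathcal S$. For a data vector $y$, define $Gy\in\mathcal S$ by $E[(Gy)e]=P_n(ye)$. By the Hahn–Banach theorem, $Gy=\Pi v$ for some $v$ with $\|v\|_\infty\le C\max_i|y_i|$. So $G$, and hence $B$, is uniformly bounded in supremum norm. Therefore
$$\|(\mathrm{Id}-B)^k\|_{\infty\to\infty}\le\min\{C^k,\ C\sqrt{k_n}\,n^{-c_2k}\}.$$
Use the first bound for $k\le1/c_2$ and the second for larger $k$. The Neumann series then shows that the least squares operator $B^{-1}G$ is uniformly bounded in supremum norm.

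Taylor expansion on each cell, first in the ratios and then in $r$, approximates $f$ from $\mathcal S$ with uniform error $Cn^{-\rho}$. This uses A3 and $\|\phi_\lambda\|_{C^m}=1$. Since least squares reproduces $\mathcal S$, claim 2 follows.

For claim 3, note that $\int W\hat f=P_n(\ell Y)=\int W\bar f+P_n(\ell\varepsilon)$. Also $P_n\ell^2=\int W\ell\le C\|W\|_2(P_n\ell^2)^{1/2}$. The bound on $\|\ell\|_\infty$ follows from claim 1 and the first paragraph. ∎

**Proof of Theorem 1.** Take $h=n^{-1/(2\gamma+p)}$. Since $\Omega(t)\le\Omega(2t)\le2\Omega(t)$, we have $Ah^\gamma\le C\mathcal E_n$. Moreover $Ah^\gamma\asymp\mathcal E_n$ when $J=\lfloor\log_2\sqrt n\rfloor$.

*Upper bounds.* On $\mathcal G$, Lemmas 2 and 3 bound the conditional mean absolute error by
$$C\{Ah^\gamma+e_n+A(nh^p)^{-1/2}\}\le C(\mathcal E_n+e_n).$$
After truncation, the complement of $\mathcal G$ contributes $O(e^{-n^c})=o(\mathcal E_n)$.

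If $\varpi$ is known, take $J=\lfloor\log_2\sqrt n\rfloor$ and use the estimator $P_n(WY/\varpi)$. Its mean is $\int Wf$ and its variance is at most $C\|W\|_2^2/n$. Lemma 2 bounds its risk by $C\mathcal E_n$.

*Lower bound.* Take $J=\lfloor\log_2\sqrt n\rfloor$. By (2.2) there are finitely supported vectors $\mathbf c_j$ in the unit ball of $\ell^1(\Lambda)$ such that
$$v_j=\Omega_jr^\alpha-\sum_\lambda\mathbf c_{j\lambda}\phi_\lambda\qquad\text{satisfies}\qquad\|v_j\|_2\le2^{1-j}.$$
Let $\psi$ be smooth, equal to one on $\{|y|\le1/c_1\}$, and zero outside the unit ball. Put $\psi_j(y)=h_j^\gamma\psi((y-u)/h_j)$. We compare the zero model with
$$\beta_1=c\sum_j\Omega_j\psi_j,\qquad\beta_2=0,\qquad b=-c\sum_j\psi_j\mathbf c_j.$$

To check A3, note that derivatives of order $i\le l$ are bounded by $Cc\sum_jh_j^{\gamma-i}\le Cc$. If $\gamma$ is not an integer, (A.2) bounds increments of the $l$th derivatives over a distance $x$ by
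$$Cc\sum_j\min\{h_j^{\gamma-l},\,xh_j^{\gamma-l-1}\}\le Cc\,x^{\gamma-l}.$$
If $\gamma$ is an integer, the derivatives of order $\gamma$ of the $\psi_j$ are uniformly bounded and supported in annuli with disjoint interiors. So A3 holds for a small fixed $c$.

By (A.1) and (A.3), this alternative satisfies
$$\beta_1(u)=cAh^\gamma,\qquad\|f\|_2^2\le C\sum_j4^{-j}h_j^{2\gamma+p}=Ch^{2\gamma+p}=C/n.$$
Give both models the design density $\varpi$ and the same normal errors. The Kullback–Leibler divergence between the two sample laws is then bounded. Le Cam's two-point bound gives $\mathfrak R_n\ge\mathfrak R_n(\varpi)\ge c\,\mathcal E_n$. ∎

**Proof of Theorem 2.** Either hypothesis gives $\sum_{j\geq0}a_j^\nu<\infty$. Thus $A$ converges to a finite positive limit and $a_J\to0$. Either hypothesis also gives $e_n=o(h^\gamma)$ and $\rho>\theta/2$; for the latter, note that necessarily $\kappa\le1$. By Lemma 2, $\mathrm{BIAS}_n=O(h^\gamma)$ and $\Omega_J=o(h^\gamma)$. The remainder in Lemma 3 is $o((nh^p)^{-1/2})$.

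*Bias.* Under the additional differentiability, the first bracket in (A.4) is $o(h^\gamma)$. The Taylor bounds for $j<J$ improve to $\eta(h_j)h_j^\gamma$, where $\eta$ is bounded and $\eta(0+)=0$. These terms total at most $Ch^\gamma\sum_{j<J}a_j^\nu\eta(h_j)$, which is $o(h^\gamma)$ by dominated convergence.

*Limit kernel.* Write $W=\zeta W_0$. In $h^pW_0(r,u+hy)$, each term with fixed $j$ converges in $L^2(I\times\mathbb R^p)$ to the corresponding term of $\mathbb K$. By (A.3), the terms with $j\ge j_0$ have total squared norm at most $C\sum_{j\ge j_0}a_j^\nu$. The same bound holds for the series defining $\mathbb K$. Hence
$$h^pW_0(r,u+hy)\to\mathbb K(r,y)\quad\text{in }L^2(I\times\mathbb R^p).\tag{A.5}$$

Apply the bias bound to the regression function $r^\alpha\psi((y-u)/(Dh))$, for fixed $D$ and with $L=C(Dh)^{-\gamma}$. In the limit this gives
$$\Big|\iint\mathbb K(r,y)\,r^\alpha\psi(y/D)\,dy\,dr-1\Big|\le CD^{-\gamma}.$$
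Taking $D$ large shows that $\mathbb K\ne0$, so $\Sigma>0$.

*Variance.* We show that
$$h^pP_n(\sigma^2\ell^2)\xrightarrow{p}\Sigma.\tag{A.6}$$
On $\mathcal G$, the map $W\mapsto\{P_n(\sigma^2\ell^2)\}^{1/2}$ is a seminorm bounded by $C\|W\|_2$. By (A.5) and approximation in $L^2$, it suffices to treat $W_0=h^{-p}\mathbb K(r,(y-u)/h)$ with $\mathbb K$ continuous and compactly supported.

Put $\ell^0=W_0/\varpi_X$. For $e\in\mathcal S$,
$$\int We=E(\ell^0e^{(1)})=E(\ell^0e)-E(\ell^0e^{(2)}).$$
The last term is at most $C\|W_0\|_1\|e\|_2\le C\|e\|_2$ in absolute value. Hence $\|B\ell-\Pi\ell^0\|_2\le C$, and so $\|\ell-\Pi\ell^0\|_2=o(h^{-p/2})$. By Lemma 3(1), the same holds in the empirical norm.

The mesh in $U$ is $o(h)$, because $\rho>\theta/2$. Uniform continuity therefore gives $\|\Pi\ell^0-\ell^0\|_2=o(h^{-p/2})$. The variance of $h^pP_n\{\sigma^2(\Pi\ell^0)^2\}$ is at most $Ck_n/n\to0$. Finally, $h^pE\{\sigma^2(\ell^0)^2\}\to\Sigma$ by a change of variables. This proves (A.6).

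*Normality.* On $\mathcal G$, the weights $\ell_i=\ell(\xi_i)$ satisfy $\max_i\ell_i^2/\sum_i\ell_i^2\le Ck_n/n\to0$. Lyapunov's theorem, applied conditionally on the regressors, and (A.6) give the normal limit.

*Variance estimate.* The same bound on the weights and the moment condition in A1 give $h^pP_n\{\ell^2(\varepsilon^2-\sigma^2)\}\to0$ in probability. The least squares leverages are at most $Ck_n/n$. So each $\hat f(\xi_i)$ has conditional mean squared error at most $C(k_n/n+n^{-2\rho})$, and $h^pP_n\{\ell^2(\hat f-f)^2\}\to0$ in probability. The Cauchy–Schwarz inequality and (A.6) complete the proof. ∎

Call a real sequence $(\mu_j)_{j\ge0}$ *regular* if $\mu_0=0$, $\mu_j/j\to1$ and $\inf_{i\ne j}|\mu_i-\mu_j|>0$. The next lemma uses rational Laplace transforms, a standard device in Müntz theory, to pass between two such sequences.

**Lemma 4 (Change of exponents).** *Let $(\mu_j)$ and $(\tilde\mu_j)$ be regular, and let $T>0$. For every $F(x)=\sum_{j=0}^Mc_je^{-\mu_jx}$ there is $\tilde F(x)=\sum_{j=0}^M\tilde c_je^{-\tilde\mu_jx}$ with*
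$$|\tilde c_0|\ge e^{-o(M)}|c_0|,\qquad\|\tilde F\|_{L^2(0,T)}\le e^{o(M)}\|F\|_{L^2(0,T)},\qquad\sum|\tilde c_j|\le e^{o(M)}\sum|c_j|.$$
*The terms $o(M)$ do not depend on $F$.*

*Proof.* Multiply the Laplace transform $\sum_jc_j/(z+\mu_j)$ by
$$H(z)=\prod_{j=1}^M\frac{z+\mu_j}{z+\tilde\mu_j}.$$
By partial fractions, the product is the transform of a sum $\tilde F$ with
$$\tilde c_k=\sum_{i=0}^Mc_i\,\frac{\prod_{j\ne i}(\mu_j-\tilde\mu_k)}{\prod_{j\ne k}(\tilde\mu_j-\tilde\mu_k)}.\tag{A.7}$$
In particular $\tilde c_0=c_0\prod_{j=1}^M\mu_j/\tilde\mu_j$. Since $\mu_j/\tilde\mu_j\to1$, this gives the first bound.

Fix $\eta\in(0,1)$, and note that $\max_{j\le M}|\mu_j-\tilde\mu_j|=o(M)$. On the line $\operatorname{Re}z=\eta M$,
$$\log|H(z)|\le\sum_{j=1}^M\frac{|\mu_j-\tilde\mu_j|}{\eta M-C}=o(M).$$
The map $F\mapsto\tilde F$ is the identity plus a Volterra convolution. So $\tilde F$ on $(0,T)$ depends only on $F1_{(0,T)}$. Plancherel's theorem on that line gives the second bound with the factor $e^{\eta MT+o(M)}$, and $\eta$ is arbitrary.

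For the third bound, divide each of the $M$ factors in both products of (A.7) by $M$. Put $\log_\eta x=\log\max(|x|,\eta)$, which is a Lipschitz function. Uniformly in $i$ and $k$, the logarithm of the absolute value of the numerator is at most
$$\sum_{j\ne i}\log_\eta\frac{\mu_j-\tilde\mu_k}M=\sum_{j\ne k}\log_\eta\frac{\tilde\mu_j-\tilde\mu_k}M+o(M).$$
Let $c$ be the separation constant of $(\tilde\mu_j)$. The last sum exceeds the logarithm of the absolute value of the denominator by at most
$$2\sum_{1\le j\le\eta M/c}\log\frac{\eta M}{cj}\le\frac{2\eta M}c.$$
Again $\eta$ is arbitrary. ∎

**Proof of Theorem 3.**

*(a)* By the Müntz theorem there is $w\ne0$ in $L^2(I)$ such that the nonzero entire function $F(z)=\int_Iw(r)r^z\,dr$ vanishes on $\Lambda$. If $F(\alpha)=0$, integration by parts shows that $F(z)/(z-\alpha)$ has the same form, with $w$ replaced by
$$-r^{-\alpha-1}\int_{r_0}^rw(x)x^\alpha\,dx.$$
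After finitely many such steps and a normalization, $\Delta(w)=0$. Lemma 1 gives $\Omega(t)\le t\|w\|_2$, and always $\Omega(t)\ge t\,\Omega(1)$ for $t\le1$. The order of $\mathcal E_n$ follows because $\theta<1$.

*(b)* Put $x=\tau\log(r_1/r)$ and $T=\tau\log(r_1/r_0)$. The sequence $\mu_0=0$, $\mu_j=(\lambda_j-\alpha)/\tau$ is regular. Also $\|r^{\lambda_j}\|_{C^m}\asymp(1+j)^mr_1^{\lambda_j}$, and $\Omega(2t)\le2\Omega(t)$. Hence $\Omega(e^{-N})$ is comparable to the supremum of $|c_0|$ over finite sums satisfying
$$F=\sum_jc_je^{-\mu_jx},\qquad\sum_j(1+j)^m|c_j|\le1,\qquad\|F\|_{L^2(0,T)}\le e^{-N}.\tag{A.8}$$

On the unit disc define
$$\omega_T(z)=\frac2\pi\operatorname{Re}\arcsin\Big(\tanh(T/2)\,\frac{1+z}{1-z}\Big).$$
This function is continuous, takes values in $[0,1]$, equals one on the slit $[e^{-T},1)$, and is harmonic off the slit. It tends to zero at every point of the unit circle except $1$. Its value $\omega_T(0)=\omega$ is continuous in $T$. Fix $0<\eta<T$ and put $M=\lceil2N/\eta\rceil$.

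For the upper bound, take $F$ as in (A.8) and truncate $F(\cdot+\eta)$ at index $M$. For large $N$ the omitted part is at most $e^{-N}$ on $x\ge0$. The truncated sum has constant term $c_0$, bounded coefficient sum, and norm at most $Ce^{-N}$ on $(0,T-\eta)$.

Apply Lemma 4 with $\tilde\mu_j=j$, and set $z=e^{-x}$. We obtain a polynomial $\mathcal P$ of degree at most $M$ with
$$|\mathcal P(0)|\ge e^{-o(N)}|c_0|,\qquad\sup_{|z|\le1}|\mathcal P|\le e^{o(N)},\qquad\sup_{[e^{-T+\eta},1]}|\mathcal P|\le e^{-N+o(N)}.$$
The last bound uses $\|\mathcal P\|_\infty\le CM\|\mathcal P\|_2$ on an interval, which follows from the Legendre expansion.

The function $\log|\mathcal P|+N\omega_{T-\eta}$ is subharmonic and bounded above on the slit disc. Its boundary values are at most $o(N)$, except possibly at $1$. The extended maximum principle gives
$$\log|c_0|\le-N\omega_{T-\eta}(0)+o(N).$$

For the lower bound, note that $\omega_{T+\eta}$ is superharmonic on the disc, since it attains its maximum on the slit. Its greatest harmonic minorant is bounded and has boundary value zero except at one point, so it vanishes. By the Riesz decomposition theorem, a positive superharmonic function with this property is a Green potential:
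$$\omega_{T+\eta}(z)=\int\Gamma(z,y)\,\mathfrak m(dy),\qquad\Gamma(z,y)=\log\Big|\frac{1-yz}{z-y}\Big|.$$
Here $\mathfrak m$ is a locally finite positive measure on $[e^{-T-\eta},1)$.

Let $I'=[e^{-T-\eta},e^{-\eta}]$. By Dini's theorem there is $k$ such that
$$(1+\eta)\int_{y\le1-1/k}\min\{\Gamma(z,y),k\}\,\mathfrak m(dy)>1\qquad\text{for all }z\in I'.$$
Choose finite Blaschke products $\mathcal B_N$ with zeros in $[e^{-T-\eta},1-1/k]$. Arrange that their zero counting measures, divided by $N$, converge weakly to $(1+\eta)\mathfrak m$ restricted to that interval. The kernels $\min(\Gamma,k)$ and $\Gamma(0,\cdot)$ are continuous on the relevant compact sets. So for large $N$,
$$\sup_{I'}|\mathcal B_N|\le e^{-N},\qquad\log|\mathcal B_N(0)|\ge-(1+\eta)N\omega_{T+\eta}(0)-o(N).$$

The Taylor coefficients of $\mathcal B_N(e^{-\eta}z)$ are real and bounded by $e^{-\eta j}$. Its truncation at degree $M$ therefore has bounded coefficient sum and is at most $Ce^{-N}$ on $[e^{-T},1]$. Transfer it to the exponents $\mu_j$ by Lemma 4. Dividing by a factor $e^{o(N)}$, which also absorbs $(1+M)^m$, gives a sum satisfying (A.8) with
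$$\log|c_0|\ge-(1+\eta)N\omega_{T+\eta}(0)-o(N).$$
Letting $\eta\to0$ in both bounds proves $\Omega(t)=t^{\omega+o(1)}$. The statements about $\mathcal E_n$ follow by integration.

*(c)* We use moment matching with Chebyshev polynomials, as in Wu and Yang (2019). Put $x=\log(r/r_0)$. Then $\Omega(t)$ is comparable to the supremum of $|c_0|$ over finite sums
$$F(x)=c_0e^{\alpha x}+\sum_{i\ge1}c_ie^{\lambda_ix},\qquad\lambda_i\in\Lambda,\qquad\sum_{i\ge0}|c_i|\le1,\qquad\|F\|_2\le t,$$
where the norm is taken on $[0,\log(r_1/r_0)]$.

Let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$ transplanted to $\Lambda$. Then $|\mathcal T_k|\le1$ on $\Lambda$ and $|\mathcal T_k(\alpha)|=\cosh k\chi$. Fix $\eta\in(0,1)$, and let $k_\pm$ be the integer parts of $(1\pm\eta)\log(1/t)/\log\log(1/t)$. By Stirling's formula, for every fixed $C$ and all small $t$,
$$C^{k_+}/k_+!\le t,\qquad k_-!\,C^{k_+}t\le1.$$
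In particular, any such sum with $\sum|c_i|\le1$ is within $t$ in $L^2$ of its Taylor polynomial of degree $k_+$ at zero.

For the lower bound, let $\lambda_i$ be the $k_++1$ extremal points of $\mathcal T_{k_+}$ in $\Lambda$, with Lagrange polynomials $L_i$. Since signs alternate, $\sum_i|L_i(\alpha)|=\cosh k_+\chi$. The function
$$\frac{e^{\alpha x}-\sum_iL_i(\alpha)e^{\lambda_ix}}{2\cosh k_+\chi}$$
has coefficient sum at most one, and its Taylor polynomial of degree $k_+$ is zero. Hence $\Omega(t)\ge ce^{-k_+\chi}$.

For the upper bound, take an admissible $F$. Its Taylor polynomial of degree $k_+$ has norm at most $2t$. By the Legendre expansion, the coefficients of this polynomial are at most $C^{k_+}t$. The coefficients of $\mathcal T_{k_-}$ have absolute sum at most $C^{k_-}$. Therefore
$$\Big|c_0\mathcal T_{k_-}(\alpha)+\sum_{i\geq1}c_i\mathcal T_{k_-}(\lambda_i)\Big|=\big|\mathcal T_{k_-}(d/dx)F(0)\big|\le k_-!\,C^{k_+}t\le1.$$
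So $|c_0|\le2/\cosh k_-\chi$. Letting $\eta\to0$ gives the formula for $\Omega$.

Finally, split the integral defining $\mathcal E_n$ at $t=n^{-(1-\eta)/2}$. This gives
$$c\,\Omega(n^{-1/2})\le\mathcal E_n\le C\{\Omega(n^{-(1-\eta)/2})+n^{-\eta\theta/2}\},$$
and letting $\eta\to0$ completes the proof. ∎
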